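\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Cb}{\overline{\mathcal{C}}}
\newcommand{\Cl}{\mathcal{C}_{\mathrm{lin}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}
\title{Closed-Loop Control Capacity of Partially Observable Linear Systems:
Exact in the Many-Plant Limit,\\ Within a Factor $8/3$ for One Plant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The control capacity of a dynamic system, or \emph{empowerment}, is the largest amount of information that a controller with limited energy can place in a future output. For linear Gaussian systems in continuous time it has been computed for open-loop controls. In this work the controller also reads a noisy, partial sensor while it acts, and may use any causal policy, linear or not.

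We derive a semidefinite program over a Riccati differential inequality that determines this closed-loop capacity up to a universal factor. For every linear Gaussian system with continuous coefficients, known initial state and nondegenerate output noise, the capacity lies between $3/8$ of the value of the program and the value itself. If one controller drives $k$ independent copies of the plant, the capacity per plant converges to this value as $k\to\infty$, with a relative error bound that does not depend on the system. For a single plant we prove equality, attained by linear feedback, in several classes. These include all first-order time-invariant plants at every energy and, at high energy, all output-controllable time-invariant plants whose disturbance enters through the actuators.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} controller that drives a noisy system can select only a limited number of distinguishable futures. If it can watch the system while acting, this number grows, because it may cancel part of the disturbance or adapt its signal to it. Both uses of the sensor draw on the same energy as the signal itself. In this work we determine how much is gained in linear systems.

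\subsection{Empowerment with feedback}
Empowerment was introduced in \cite{KPN} as the capacity of the channel from actions to a later observation. Tiomkin, Polani and Tishby \cite{TPT} studied it for partially observable linear systems in continuous time. They consider open-loop Gaussian controls with independent components, show that the eigenvectors of the controllability Gramians satisfy the first-order optimality conditions, and allocate the energy by iterative water-filling. Open-loop water-filling is also the method of \cite{SGP} and of the later works \cite{TNPT,CSMT}.

It is known that feedback can increase empowerment; see \cite{Intro}, which describes Capdepuy's formulation by directed information, and the feedback-aware variant in \cite{TSP}. With feedback, the mutual information between control and output is no longer a measure of influence, since a control of negligible energy can copy the observed disturbance. As in \cite{GRW}, we therefore measure the information that the output carries about a \emph{message} chosen before the run.

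The closest capacity theorems come from communication with known interference. Costa \cite{Costa} treated an encoder that knows all the interference. Somekh-Baruch, Shamai and Verd\'u \cite{SSV} solved the scalar Gaussian channel with two cooperating encoders, one informed and one uninformed. In our terms these are the many-plant limits of scalar problems with one and two control stages. A dynamic system has a vector output and a continuum of stages, each knowing more of the disturbance than the one before. Feedback communication \cite{KZZ,Elia} and communication through a controlled plant \cite{CG} are also related, but there the receiver sees a whole trajectory, whereas ours sees one final sample.

We use several existing tools. The upper bound starts from de Bruijn's identity and the projection property of scores \cite{Stam}. The lower bound uses the lattice precoder of Erez, Shamai and Zamir \cite{ESZ} in layers, as was done for a different channel in \cite{Wang}. Its energy accounting is a form of uplink--downlink duality \cite{VT}, and the layers are thinned by leverage-score sampling \cite{SS,CMP}. Our contributions are 1) the program and the proof that no policy exceeds it, 2) a policy that attains a universal fraction of it for any number of stages, and 3) conditions under which linear feedback is optimal among all policies.

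Section \ref{sec:def} defines the problem and states the theorems. Section \ref{sec:rep} represents the feasible points of the program by increasing weights. Section \ref{sec:mi} bounds the growth of the mutual information. Section \ref{sec:opt} proves the general theorem, and Section \ref{sec:eq} proves the exact single-plant results. Section \ref{sec:asy} treats long horizons, and Section \ref{sec:sum} concludes.

\section*{Main Result}
Three matrices describe the channel: the rate $\beta_t$ at which the output controllability Gramian accumulates, the rate $a_t$ at which the sensor reveals the disturbance of the final output, and the covariance $N$ of the noise that is never revealed. For an energy budget $P$ and horizon $T$, let
\begin{equation}\label{eq:sdp}
\begin{aligned}
\Cb(P)=\max_{K_t\succeq0}\ &\tfrac12\int_0^T\Tr\{\beta_tK_t\}\,dt\\
\text{s.t. }\ &\dot K_t\succeq K_t\beta_tK_t,\qquad
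\int_0^T\Tr\{a_tK_t\}\,dt+\Tr\{NK_T\}\le P,
\end{aligned}
\end{equation}
where $K$ may jump upwards. For the linear Gaussian systems of Section \ref{sec:def}, the closed-loop capacity $\cC_k$ per plant, with $k$ jointly controlled plants, satisfies
\[
\tfrac38\,\Cb(P)\le\cC_1(P)\le\Cb(P),\qquad \lim_{k\to\infty}\cC_k(P)=\Cb(P).
\]
The constant does not depend on the dimension, the horizon, the energy or the sensor. Theorem \ref{thm:exact} gives classes of systems with $\cC_1=\Cb$. The open-loop problem posed in \cite{TPT} is the case $a\equiv0$, where \eqref{eq:sdp} reduces to ordinary water-filling.

\section*{Notation}
A prime denotes the transpose, $|\cdot|$ the determinant, $\|\cdot\|$ the Euclidean or Frobenius norm, and $\Id$ the identity matrix. Monotonicity and concavity of matrix functions refer to the semidefinite order $\preceq$. Mutual information $I[\cdot\,;\cdot]$ and differential entropy $h[\cdot]$ are in nats. We drop time indices when they are clear, and time integrals without limits are over $[0,T]$.

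\section{Problem Definition}\label{sec:def}
The plant, the running sensor and the final output are
\begin{equation}\label{eq:sys}
dx_t=(A_tx_t+B_tu_t)\,dt+G_t\,d\eta_t,\quad x_0=0,\qquad
dz_t=H_tx_t\,dt+dw_t,\qquad y=Cx_T+\nu .
\end{equation}
Here $x_t\in\mathbb R^n$, $y\in\mathbb R^q$, and the coefficients are continuous. The standard Wiener processes $\eta,w$ and the vector $\nu\sim\mathcal N(0,\Sigma_\nu)$, $\Sigma_\nu\succ0$, are independent. We also allow the \emph{perfect sensor} $z=x$. The choice $H=0$ gives open-loop control.

Let $x^0,z^0,y^0$ be the signals produced by $u\equiv0$. A controller that remembers its past controls can compute $z^0$ from $z$, and conversely. We therefore define a \emph{policy} as a random message $M$ in a Polish space, independent of the noises, together with a measurable causal rule $u_t=\pi_t(M,z^0_{[0,t]})$. For $k$ independent copies of \eqref{eq:sys} under one controller that reads all $k$ sensors, let $u$ and $y$ be the stacked vectors, and put
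\[
\cC_k(P)=\frac1k\sup\Bigl\{I[M;y]:\ \E\int\|u_t\|^2dt\le kP\Bigr\},\qquad P>0 .
\]
Thus $\cC_1$ is the closed-loop empowerment of one plant. A policy is \emph{linear} if $u=u^1+u^2$, where $u^1$ depends only on $M$, and $u^2$ is a zero-mean causal linear function of $z^0$. We write $\Cl(P)$ for the supremum over linear policies with $k=1$.

Let $\Phi$ be the transition matrix of $A$, and define
\[
b_t=C\Phi(T,t)B_t,\qquad \beta_t=b_tb_t',\qquad W_t=\int_t^T\beta_s\,ds .
\]
We assume $W_0\ne0$, since otherwise all capacities vanish. The Kalman--Bucy error covariance solves $\dot\Pi=A\Pi+\Pi A'+GG'-\Pi H'H\Pi$, $\Pi_0=0$. The prediction $\zeta_t=\E[y^0\mid z^0_{[0,t]}]$ is a continuous Gaussian martingale with covariance $\int_0^ta_s\,ds$, where
\[
a_t=g_tg_t',\qquad g_t=C\Phi(T,t)\Pi_tH_t' .
\]
For the perfect sensor, $\Pi=0$ and $g_t=C\Phi(T,t)G_t$. In both cases
\begin{equation}\label{eq:chan}
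y=\int b_tu_t\,dt+\zeta_T+\tilde\nu,\qquad \tilde\nu\sim\mathcal N(0,N),\qquad N=C\Pi_TC'+\Sigma_\nu\succ0,
\end{equation}
where $\tilde\nu=y^0-\zeta_T$ is independent of $(M,z^0)$.

To make \eqref{eq:sdp} precise, let $\cK$ be the set of bounded measurable paths of $q\times q$ matrices $K_t\succeq0$ such that
\[
K_t-K_s\succeq\int_s^tK_r\beta_rK_r\,dr\qquad(0\le s\le t\le T).
\]
This set is convex, because $K\mapsto\|b'Kx\|^2$ is convex for every $x$. Put
\[
\cI(K)=\tfrac12\int\Tr\{\beta K\}\,dt,\qquad \cE(K)=\int\Tr\{aK\}\,dt+\Tr\{NK_T\}.
\]
Then $\Cb(P)=\max\{\cI(K):K\in\cK,\ \cE(K)\le P\}$. The feasible paths are nondecreasing and uniformly bounded, so the maximum is attained by Helly's selection theorem and dominated convergence.

For a lattice $\mathbb L\subset\mathbb R^k$, let $\mathrm{vol}(\mathbb L)$ be the volume of its Voronoi cell, and let $\sigma(\mathbb L)$ be the second moment per coordinate of the uniform law on that cell. Put
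\[
\gamma(\mathbb L)=\ln\frac{2\pi e\,\sigma(\mathbb L)}{\mathrm{vol}(\mathbb L)^{2/k}}\ge0,\qquad
\gamma_k=\inf_{\mathbb L}\gamma(\mathbb L),\qquad
\theta_k=\sup_{L>0}\frac{\ln(1+L)-\gamma_k}{L}.
\]
One has $\gamma_1=\ln(\pi e/6)<0.353$, and it is known that $\gamma_k\to0$ \cite{ZF}. The choice $L=5/3$ gives $\theta_1>3/8$. The inequality $\ln(1+L)\ge L-L^2/2$ gives $\theta_k\ge1-\sqrt{2\gamma_k}$.

\begin{theorem}\label{thm:main}
For every system \eqref{eq:sys}, every $P>0$ and every $k\ge1$,
\[
\theta_k\,\Cb(P)\le\cC_k(P)\le\Cb(P).
\]
In particular, $\cC_1(P)\ge\frac38\Cb(P)$, and $\cC_k(P)\to\Cb(P)$ as $k\to\infty$.
\end{theorem}

For $\Sigma\succ0$, let $\omega_i$ be the eigenvalues of $\Sigma^{-1}W_0$, and define the water-filling function
\begin{equation}\label{eq:wf}
F_\Sigma(P)=\max_{P_i\ge0,\ \sum P_i\le P}\tfrac12\sum_i\ln(1+\omega_iP_i)
=\max_{\Lambda\succeq0,\ \Tr\{\Sigma\Lambda\}\le P}\tfrac12\ln|\Id+W_0\Lambda| .
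\end{equation}
This is the capacity of the channel $u\mapsto\int bu\,dt+\mathcal N(0,\Sigma)$ without feedback \cite{Tel}, since the $\omega_i$ are its squared singular values after whitening.

\begin{theorem}\label{thm:exact}
(a) If $a_t=c_t\beta_t$ for a nondecreasing scalar function $c_t\ge0$, then $\cC_1(P)=\Cl(P)=\Cb(P)$ for every $P>0$. If $c_t\equiv c$, this value is the unique solution $\cC\ge0$, with $2c\,\cC\le P$, of
\begin{equation}\label{eq:fix}
\cC=F_N(P-2c\,\cC).
\end{equation}

(b) Assume $W_t\succ0$ for all $t<T$. If there is a constant $c\ge0$ with
\begin{equation}\label{eq:dom}
\int_0^ta_s\,ds\preceq c\int_0^t\beta_s\,ds\qquad(0\le t\le T),
\end{equation}
then $\cC_1(P)=\Cl(P)=\Cb(P)$ for all sufficiently large $P$. If there is no such constant, then $\Cl(P)<\Cb(P)$ for all sufficiently large $P$.
\end{theorem}

Part (a) covers open-loop control ($c=0$) and the perfect sensor with $GG'=cBB'$. In the latter case \eqref{eq:fix} says that the process noise costs exactly $2c$ units of energy per nat. Part (a) also covers every time-invariant plant with $n=1$: with a noisy sensor $c_t=\Pi_t^2\|H\|^2/\|B\|^2$, and $\Pi_t$ is nondecreasing.

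For time-invariant plants, the assumption on $W_t$ in (b) is output controllability. Condition \eqref{eq:dom} holds if $\beta_0\succ0$. It also holds for \emph{every} sensor if $GG'\preceq cBB'$, that is, if the disturbance enters through the actuators. Indeed, $\zeta_t$ is a conditional expectation of $C\Phi(T,t)x^0_t$, whose covariance is then at most $c\int_0^t\beta\,ds$.

\section{Control Process Representation}\label{sec:rep}
Our policies are built from quadratic regulators whose terminal weight increases with time. For $W,\Lambda\succeq0$ let $R(W,\Lambda)=\Lambda(\Id+W\Lambda)^{-1}$. This matrix is symmetric, and
\[
x'R(W,\Lambda)x=\min_f\bigl\{\|f\|^2+(x+W^{1/2}f)'\Lambda(x+W^{1/2}f)\bigr\}.
\]
Hence $0\preceq R(W,\Lambda)\preceq\Lambda$, and $R$ is nondecreasing and concave in $\Lambda$. With $K=R(W,\Lambda)$ and $\Psi=(\Id+W\Lambda)^{-1}$ we have
\begin{equation}\label{eq:alg}
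\Psi=\Id-WK,\qquad K=\Lambda\Psi=\Psi'\Lambda,\qquad K=KWK+\Psi'\Lambda\Psi .
\end{equation}
For a constant weight $\Lambda$, the path $K^\Lambda_t=R(W_t,\Lambda)$ satisfies
\begin{equation}\label{eq:const}
\dot K^\Lambda=K^\Lambda\beta K^\Lambda,\qquad K^\Lambda_T=\Lambda,\qquad
\frac{d}{dt}\ln|\Id+W_t\Lambda|=-\Tr\{\beta K^\Lambda\}.
\end{equation}
Thus $K^\Lambda\in\cK$ and $\cI(K^\Lambda)=\frac12\ln|\Id+W_0\Lambda|$. In the same way, $R(W_t,\Lambda_t)$ belongs to $\cK$ for every nondecreasing step function $\Lambda_t\succeq0$. The next lemma goes in the other direction.

\begin{lemma}\label{lem:weight}
Every $K\in\cK$ has the form $K_t=R(W_t,\Lambda_t)$ with a nondecreasing weight $\Lambda_t\succeq0$.
\end{lemma}
\begin{IEEEproof}
Fix $x$ and a continuous deterministic $u$, and put $x_t=x-\int_t^Tbu\,ds$. The function $x_t'K_tx_t-\int_t^T\|u\|^2ds$ is nondecreasing, because its Stieltjes differential is at least $\|u+b'Kx_t\|^2dt$. Its supremum over $u$ is
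\[
V_t(x)=\sup_f\bigl\{(x-W_t^{1/2}f)'K_t(x-W_t^{1/2}f)-\|f\|^2\bigr\}.
\]
So $V_t(x)$ is nondecreasing in $t$, and $0\le V_t(x)\le x'K_Tx$.

Finiteness at $x=0$ gives $\Id-W_t^{1/2}K_tW_t^{1/2}\succeq0$. If $f$ is a null vector of this matrix, finiteness for all $x$ gives $K_tW_t^{1/2}f=0$, and hence $f=0$. The matrix is therefore positive definite, and the maximization yields $V_t(x)=x'\Lambda_tx$ with $\Lambda_t=K_t(\Id-W_tK_t)^{-1}$. This is equivalent to $K_t=R(W_t,\Lambda_t)$.
\end{IEEEproof}

The lemma gives $K_t\preceq K^{\Lambda_T}_t$. Also $\cE(K^\Lambda)\le\Tr\{\Sigma_0\Lambda\}$, where $\Sigma_0=N+\int a\,dt$ is the covariance of $y^0$. Consequently
\begin{equation}\label{eq:sand}
F_{\Sigma_0}(P)\le\Cb(P)\le F_N(P).
\end{equation}
The left side is the open-loop capacity.

A \emph{schedule} is a finite list of \emph{layers} $(t_j,v_j)$, with $0\le t_1\le\dots\le t_m\le T$ and $v_j\in\mathbb R^q$. Its weight is $\Lambda_t=\sum_{t_j\le t}v_jv_j'$, and its path is $K_t=R(W_t,\Lambda_t)$. Put
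\[
\Lambda^{j}=\sum_{i\le j}v_iv_i',\qquad p_j=(\Id+\Lambda^{j-1}W_{t_j})^{-1}v_j,\qquad d_j=W_{t_j}p_j ,
\]
and
\begin{equation}\label{eq:lev}
\ell_j=v_j'd_j=v_j'W_{t_j}^{1/2}\bigl(\Id+W_{t_j}^{1/2}\Lambda^{j-1}W_{t_j}^{1/2}\bigr)^{-1}W_{t_j}^{1/2}v_j .
\end{equation}
The number $\ell_j$ will be the signal-to-noise ratio of layer $j$. It is positive exactly when $W_{t_j}v_j\ne0$.

The quantity $\ln|\Id+W_t\Lambda_t|$ is zero before the first layer is added, and is zero again at $t=T$. Adding layer $j$ increases it by $\ln(1+\ell_j)$. Between layers it decreases at rate $\Tr\{\beta K\}$, by \eqref{eq:const}. Therefore
\begin{equation}\label{eq:dec}
\cI(K)=\tfrac12\sum_j\ln(1+\ell_j).
\end{equation}

\section{Mutual Information}\label{sec:mi}
To bound an arbitrary policy, we observe the predicted output through a fictitious Gaussian noise with covariance $S_t$, and follow the information in this observation over time. For $\mu>0$ define
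\[
\mathcal L(K,S)=\int\Tr\bigl\{(\beta-\mu a-\mu\dot S)K-\mu SK\beta K\bigr\}\,dt .
\]

\begin{lemma}\label{lem:flow}
Let $S_t\succ0$ be continuously differentiable, with $S_T=N$. For every $k$-plant policy with bounded control and energy at most $kP$, there is a measurable path $0\preceq K_t\preceq(\mu S_t)^{-1}$ such that
\[
\tfrac2k I[M;y]-\mu P\le\mathcal L(K,S).
\]
\end{lemma}
\begin{IEEEproof}
First let $k=1$. Put $\xi_t=\int_0^tbu\,ds+\zeta_t$ and $X_t=\xi_t+Z_t$, where $Z_t\sim\mathcal N(0,S_t)$ is independent of $(M,z^0)$. Then $I[M;X_0]=0$, and $I[M;X_T]=I[M;y]$ by \eqref{eq:chan}. At a fixed time, the conditional and unconditional scores are
\[
\phi_M=\nabla\ln p(X\mid M)=-S^{-1}\E[Z\mid X,M],\qquad
\phi=\nabla\ln p(X)=\E[\phi_M\mid X].
\]
Let $\psi=\phi_M-\phi$ and $\Delta=\E[\psi\psi']$. Since $\E[\psi\phi']=0$,
\[
\Delta=\E[\phi_M\phi_M']-\E[\phi\phi']\preceq S^{-1},\qquad
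\E[\psi Z']=-\E[\psi\phi_M']S=-\Delta S .
\]
The Appendix shows that $I[M;X_t]$ is absolutely continuous, with
\begin{equation}\label{eq:dI}
2\frac{d}{dt}I[M;X_t]=2\E[u'b'\psi]-\Tr\{(a+\dot S)\Delta\}.
\end{equation}
The control is independent of $Z$. We may therefore replace $\psi$ in the first term by $\psi+\Delta Z$, whose second moment matrix is $\Delta-\Delta S\Delta$. Young's inequality then gives
\begin{equation}\label{eq:young}
2\frac{d}{dt}I[M;X_t]-\mu\E\|u\|^2\le
\frac1\mu\Tr\{\beta(\Delta-\Delta S\Delta)\}-\Tr\{(a+\dot S)\Delta\}.
\end{equation}
Integrate, and set $K=\Delta/\mu$.

For general $k$, \eqref{eq:young} holds with $a,\beta,S$ replaced by block-diagonal matrices of $k$ equal blocks. Let $\Delta_{ij}$ be the $q\times q$ blocks of $\Delta$, and put $K=(k\mu)^{-1}\sum_i\Delta_{ii}$. The terms linear in $\Delta$ depend only on $K$. For the quadratic term,
\[
\sum_{i,j}\|S^{1/2}\Delta_{ij}b\|^2\ge\sum_i\|S^{1/2}\Delta_{ii}b\|^2\ge k\mu^2\|S^{1/2}Kb\|^2 .
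\]
Integrating and dividing by $k$ completes the proof.
\end{IEEEproof}

\section{Optimization Problem}\label{sec:opt}
The function $\Cb$ is concave, and it is unbounded by \eqref{eq:sand}. At every $P>0$ it therefore has a positive supergradient $\lambda/2$. This means that
\begin{equation}\label{eq:lag}
\cJ_\lambda(K):=2\cI(K)-\lambda\cE(K)\le2\Cb(P)-\lambda P\qquad\text{for all }K\in\cK .
\end{equation}
Every optimizer of \eqref{eq:sdp} maximizes $\cJ_\lambda$. Taking $K=0$ shows that $\lambda\le2F_N(P)/P$, so $\lambda\to0$ as $P\to\infty$.

\subsection{Upper bound}
The path in Lemma \ref{lem:flow} need not satisfy the Riccati inequality. That constraint appears when we optimize over $S$.

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{thm:main}]
Replacing $u_t$ by $u_t\mathbf 1\{\|u_t\|\le r\}$ does not increase the energy, and the resulting outputs converge to $y$ in mean square as $r\to\infty$. Mutual information is lower semicontinuous under weak convergence, so it suffices to treat bounded controls.

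Fix such a policy and $\delta\in(0,1)$, and put $\mu=\lambda/(1-\delta)$. Let $\mathcal S$ be the convex set of $C^1$ paths with $S_t\succeq\delta N$ and $S_T=N$. Let $\mathcal B\subset L^2$ be the set of paths with $0\preceq K_t\preceq(\mu\delta N)^{-1}$ almost everywhere; it is convex and weakly compact. The functional $\mathcal L$ is affine and continuous in $S$. In $K$ it is concave and norm continuous, hence weakly upper semicontinuous. Under these conditions Sion's minimax theorem \cite{Sion} gives $\inf_{\mathcal S}\max_{\mathcal B}\mathcal L=\max_{\mathcal B}\inf_{\mathcal S}\mathcal L$. By Lemma \ref{lem:flow}, there is thus a single $K\in\mathcal B$ with
\begin{equation}\label{eq:all}
\tfrac2kI[M;y]-\mu P\le\mathcal L(K,S)\qquad\text{for all }S\in\mathcal S .
\end{equation}

Take $S_t=N+r\varphi(t)xx'$, where $\varphi\ge0$ is smooth with compact support in $(0,T)$, and let $r\to\infty$. Then \eqref{eq:all} forces
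\[
-\int\dot\varphi\;x'Kx\,dt\ge\int\varphi\;x'K\beta Kx\,dt .
\]
Hence $K_t-\int_0^tK\beta K\,ds$ has a nondecreasing version. Choose the version that is right-continuous on $[0,T)$ and left-continuous at $T$. Then $K\in\cK$.

Next take $S_t=(\delta+(1-\delta)(t/T)^m)N$ in \eqref{eq:all}, drop the nonpositive quadratic term, and let $m\to\infty$. Since $\int\Tr\{\dot SK\}dt\to(1-\delta)\Tr\{NK_T\}$, we obtain
\[
\tfrac2kI[M;y]-\mu P\le\cJ_\lambda(K)\le2\Cb(P)-\lambda P .
\]
Letting $\delta\to0$ proves $I[M;y]\le k\Cb(P)$.
\end{IEEEproof}

\subsection{Information decomposition}
We now realize each term of \eqref{eq:dec} by a separate message. Layer $j$ starts at time $t_j$, is precoded against everything that precedes it, and is read from $v_j'y$.

\begin{lemma}\label{lem:layers}
Consider a schedule with path $K$ and all $\ell_j>0$, and a lattice $\mathbb L\subset\mathbb R^k$. There is a $k$-plant policy with energy $k\cE(K)$ and
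\[
I[M;y]\ge\frac k2\sum_j\bigl(\ln(1+\ell_j)-\gamma(\mathbb L)\bigr).
\]
\end{lemma}
\begin{IEEEproof}
\emph{The policy.} In each plant use
\[
u_t=b_t'\Bigl(\sum_{t_j\le t}p_js_j-\int_0^tK_r\,d\zeta_r\Bigr),
\]
with scalars $s_j$ defined below. With $\Psi_t=\Id-W_tK_t$, equation \eqref{eq:chan} becomes $y=\sum_jd_js_j+\int\Psi\,d\zeta+\tilde\nu$. Thus $v_j'y=\ell_js_j+o_j+n_j$, where
\[
o_j=v_j'\Bigl(\sum_{i<j}d_is_i+\int_0^{t_j}\Psi\,d\zeta\Bigr),\qquad
n_j=v_j'\Bigl(\sum_{i>j}d_is_i+\int_{t_j}^T\Psi\,d\zeta+\tilde\nu\Bigr).
\]
From now on $s_j,o_j,n_j$ and $v_j'y$ denote the vectors in $\mathbb R^k$ collected over the plants. Define $\sigma_j>0$, backwards in $j$, by
\begin{equation}\label{eq:sigma}
\sigma_j\ell_j=v_j'\Bigl(\sum_{i>j}\sigma_id_id_i'+\int_{t_j}^T\Psi a\Psi'dt+N\Bigr)v_j .
\end{equation}
Let $\mathbb L_j$ be the multiple of $\mathbb L$ with $\sigma(\mathbb L_j)=\sigma_j$. The message is $M=(M_1,\dots,M_m)$, with independent $M_j$ uniform on the Voronoi cells of the $\mathbb L_j$. At time $t_j$ the controller knows $o_j$, and it sets
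\[
s_j=\bigl[M_j-o_j/(1+\ell_j)\bigr]\bmod\mathbb L_j .
\]
Given the noises and $M_1,\dots,M_{j-1}$, this vector is uniform on the cell. So the $s_j$ have mean zero and are independent of each other and of the noises. In particular, $n_j$ is independent of $s_j$, and $\E\|n_j\|^2=k\sigma_j\ell_j$ by \eqref{eq:sigma}.

\emph{Information.} Modulo $\mathbb L_j$,
\[
M_j=\frac{v_j'y}{1+\ell_j}+\epsilon_j,\qquad\text{where}\quad
\epsilon_j=\frac{s_j-n_j}{1+\ell_j},\qquad \E\|\epsilon_j\|^2=\frac{k\sigma_j}{1+\ell_j}.
\]
Neither conditioning nor reduction modulo a lattice increases entropy. Hence
\[
h[M_j\mid y]\le h[\epsilon_j]\le\frac k2\ln\frac{2\pi e\sigma_j}{1+\ell_j},
\qquad\text{while}\qquad h[M_j]=\frac k2\bigl(\ln(2\pi e\sigma_j)-\gamma(\mathbb L)\bigr).
\]
Since the $M_j$ are independent, $I[M;y]\ge\sum_jI[M_j;y]$, which gives the stated bound.

\emph{Energy.} The energy per plant is $\sum_j\sigma_jp_j'd_j+\int\Tr\{aKWK\}dt$. From $p_j=v_j-\Lambda^{j-1}d_j$ we get $p_j'd_j=\ell_j-d_j'\Lambda^{j-1}d_j$. Summing \eqref{eq:sigma} over $j$ gives
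\[
\sum_j\sigma_j\bigl(\ell_j-d_j'\Lambda^{j-1}d_j\bigr)=\int\Tr\{a\Psi'\Lambda_t\Psi\}\,dt+\Tr\{N\Lambda_T\}.
\]
By the last identity in \eqref{eq:alg}, the energy per plant equals $\cE(K)$.
\end{IEEEproof}

\subsection{Lower bound}
Each layer loses $\gamma(\mathbb L)/2$ nats per plant, and a schedule may have arbitrarily many layers. We therefore keep only a random subset of the layers and strengthen them, so that the total loss is proportional to the information.

\begin{IEEEproof}[Proof of the lower bound in Theorem \ref{thm:main}]
Fix a lattice, write $\gamma=\gamma(\mathbb L)$, and fix $L$ with $\ln(1+L)>\gamma$. Let $\Lambda_t$ be the weight of an optimizer of \eqref{eq:sdp}, given by Lemma \ref{lem:weight}. Replace $\Lambda_t$ by its value at the last grid point not exceeding $t$. This does not increase $\cE$. As the mesh tends to zero, the new weights converge to $\Lambda_t$ almost everywhere, so $\cI$ tends to $\Cb(P)$.

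Write the initial value and each jump of the step weight as a sum of matrices $vv'$, subdivided until $v'W_0v\le L$. For any $\varepsilon>0$ we obtain a schedule whose path $K$ satisfies
\[
\cE(K)\le P,\qquad \cI(K)\ge\Cb(P)-\varepsilon,\qquad 0\le\ell_j\le L .
\]
Keep layer $j$ with probability $\rho_j=\ell_j/L$, independently of the others. If it is kept, replace $v_j$ by $v_j/\sqrt{\rho_j}$. Mark the quantities of this random schedule by a tilde, retaining the original indices. All kept layers have $\tilde\ell_j>0$. Since $\E\tilde\Lambda^j\preceq\Lambda^j$, and $R$ is concave and nondecreasing in the weight, we have $\E\,\cE(\tilde K)\le P$.

For a fixed vector $v$, the function $X\mapsto\ln(1+v'X^{-1}v)$ is convex and nonincreasing on $X\succ0$ (compare \cite{DC}). Indeed,
\[
(1+v'X^{-1}v)^{-1}=\min_f\{f'Xf+(1-f'v)^2\}
\]
is positive, concave and nondecreasing in $X$. The decision to keep layer $j$ is independent of $\tilde\Lambda^{j-1}$. So, for $\rho_j>0$, Jensen's inequality applied to \eqref{eq:lev} gives
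\[
\E\bigl[\ln(1+\tilde\ell_j)\mid j\text{ is kept}\bigr]\ge\ln(1+\ell_j/\rho_j)=\ln(1+L).
\]

Include the random selection $\Omega$ in the message, and run the policy of Lemma \ref{lem:layers} for the selected schedule. The expected energy is at most $kP$, and
\[
\frac1kI[M;y]\ge\frac1kI[M;y\mid\Omega]\ge\frac12\sum_j\rho_j\bigl(\ln(1+L)-\gamma\bigr)
\ge\frac{\ln(1+L)-\gamma}{L}\,\cI(K).
\]
The last step uses $\ell_j\ge\ln(1+\ell_j)$ and \eqref{eq:dec}. Let $\varepsilon\to0$, and optimize over $L$ and $\mathbb L$.
\end{IEEEproof}

\subsection{Computation}
Take a grid $0=t_0<\dots<t_m=T$ of mesh $\delta$, and put $U_i=(W_{t_{i-1}}-W_{t_i})^{1/2}$. Matrices $K_0,\dots,K_m\succeq0$ are the grid values of a path in $\cK$ exactly when $K_{i-1}\preceq R(U_i^2,K_i)$ for all $i$. Necessity follows from Lemma \ref{lem:weight}. For sufficiency, solve the Riccati equation backwards from $K_i$ on each interval $(t_{i-1},t_i]$. By a Schur complement, the condition is the linear matrix inequality
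\[
\begin{bmatrix}K_i-K_{i-1}&K_iU_i\\ U_iK_i&\Id+U_iK_iU_i\end{bmatrix}\succeq0 .
\]
On each interval, replace $K_t$ by $K_i$ in $\cI$ and by $K_{i-1}$ in the integral in $\cE$. This gives a finite semidefinite program. If $a_t,\beta_t\preceq\kappa N$, monotonicity shows that the replacements change $2\cI$ and $\cE$ by at most $\kappa\delta\Tr\{NK_T\}\le\kappa\delta P$. The value of the finite program therefore lies between $\Cb(P)$ and $(1+\kappa\delta)\Cb(P)+\kappa\delta P/2$.

\section{Optimality Equations}\label{sec:eq}
\subsection{Linear policies and constant weights}
The following lemma reduces Theorem \ref{thm:exact} to deciding whether \eqref{eq:sdp} has an optimizer of the form $K^\Lambda$.

\begin{lemma}\label{lem:lin}
$\Cl(P)=\max\{\cI(K^\Lambda):\Lambda\succeq0,\ \cE(K^\Lambda)\le P\}$, and this value is attained with a Gaussian message.
\end{lemma}
\begin{IEEEproof}
Fix $u^2$, with energy $P_2\le P$. Put $\xi_t=\int_0^tbu^2ds+\zeta_t$ and $\Sigma=\E[\xi_T\xi_T']+N$. The signal $u^1$ has energy at most $P-P_2$, and it sees independent Gaussian noise with covariance $\Sigma$. By \eqref{eq:wf}, the best information is the maximum of $\cI(K^\Lambda)$ subject to $P_2+\Tr\{\Sigma\Lambda\}\le P$, and a Gaussian $u^1$ attains it. It\^o's formula for $\xi'K^\Lambda\xi$ gives
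\[
P_2+\Tr\{\Sigma\Lambda\}=\cE(K^\Lambda)+\E\int\|u^2+b'K^\Lambda\xi\|^2dt .
\]
For given $\Lambda$, the minimum over $u^2$ is $\cE(K^\Lambda)$, attained by $u^2=-b'K^\Lambda\xi$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:exact}(a)]
Let $K$ be an optimizer, with weight $\Lambda_t$ and multiplier $\lambda$. Let $\tau=\inf\{t:\lambda c_t\ge1\}$, with $\tau=T$ if the set is empty, and put $\tilde K=K^{\Lambda_\tau}$. Then
\[
\cJ_\lambda(\tilde K)-\cJ_\lambda(K)=\int(1-\lambda c_t)\Tr\{\beta(\tilde K-K)\}\,dt+\lambda\Tr\{N(\Lambda_T-\Lambda_\tau)\}.
\]
We have $\tilde K\succeq K$ before $\tau$ and $\tilde K\preceq K$ after $\tau$. The integrand and the last term are thus nonnegative, and they vanish because $K$ maximizes $\cJ_\lambda$. Hence $\Lambda_T=\Lambda_\tau$, so that $\tilde K=K$ on $[\tau,T]$, and $\Tr\{\beta(\tilde K-K)\}=0$ almost everywhere on $[0,\tau)$. It follows that $\tilde K$ has the same $\cI$ and $\cE$ as $K$. Lemma \ref{lem:lin} and Theorem \ref{thm:main} give $\Cl=\cC_1=\Cb$.

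If $c_t\equiv c$, then $\cE(K^\Lambda)=2c\,\cI(K^\Lambda)+\Tr\{N\Lambda\}$. A value $\cC\ge0$ is therefore attainable exactly when $2c\,\cC\le P$ and $\cC\le F_N(P-2c\,\cC)$. This proves \eqref{eq:fix}.
\end{IEEEproof}

\subsection{A criterion for a constant weight to be optimal}
Fix $\lambda>0$ and $\Lambda\succeq0$. Put $K=K^\Lambda$ and $\Psi_t=(\Id+W_t\Lambda)^{-1}$, so that $\dot\Psi=\Psi\beta K$. Define
\[
D_t=\lambda N+\int_t^T\Psi(\lambda a-\beta)\Psi'\,ds,\qquad Q_t=\Psi_t^{-1}D_t(\Psi_t')^{-1}.
\]

\begin{lemma}\label{lem:kkt}
The path $K$ maximizes $\cJ_\lambda$ over $\cK$ if and only if
\begin{equation}\label{eq:kkt}
D_0\Lambda=0\qquad\text{and}\qquad D_t\succeq0\quad(0\le t\le T).
\end{equation}
In that case every $\tilde K\in\cK$ satisfies
\begin{equation}\label{eq:gap}
\cJ_\lambda(\tilde K)\le\cJ_\lambda(K)-\int\|Q^{1/2}(\tilde K-K)b\|^2dt .
\end{equation}
If $K$ maximizes $\cJ_\lambda$ only among constant weights, then still $D_0\succeq0$ and $D_0\Lambda=0$.
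\end{lemma}
\begin{IEEEproof}
The derivative of $R(W,\Lambda)$ with respect to $\Lambda$ in the direction $X$ is $\Psi'X\Psi$. Adding $\varepsilon X$ to the weight on $[t,T]$ therefore changes $\cJ_\lambda$ by $-\varepsilon\Tr\{D_tX\}+o(\varepsilon)$. We may take any $X\succeq0$, and for $t=0$ also $X=-\Lambda$. This proves necessity and the last assertion.

Conversely, assume \eqref{eq:kkt}. Then $Q\succeq0$, $Q_T=\lambda N$, and $\dot Q=\beta-\lambda a-\beta KQ-QK\beta$. For $\tilde K\in\cK$, integration by parts gives
\[
\lambda\Tr\{N\tilde K_T\}\ge\int\Tr\{\dot Q\tilde K+Q\tilde K\beta\tilde K\}\,dt .
\]
Equality holds for $\tilde K=K$, since $\Tr\{Q_0K_0\}=\Tr\{D_0\Lambda\Psi_0^{-1}\}=0$. Substituting $\dot Q$ yields
\[
\cJ_\lambda(\tilde K)\le\int\bigl(\|Q^{1/2}Kb\|^2-\|Q^{1/2}(\tilde K-K)b\|^2\bigr)dt,
\]
with equality for $\tilde K=K$. This is \eqref{eq:gap}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:exact}(b)]
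For a constant weight and a vector $x$, write
\[
\cI=\cI(K),\qquad\alpha=\int\Tr\{aK\}\,dt,\qquad f_t=\Psi_t'x,\qquad m_t=\int_0^tf'\beta f\,ds .
\]
Since $\dot f=K\beta f$ and $\int_0^tK\beta K\,ds\preceq K_t$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
(f_t-f_0)(f_t-f_0)'\preceq m_tK_t .
\end{equation}
By the definition of $D$,
\begin{equation}\label{eq:D}
x'D_tx=x'D_0x+m_t-\lambda\int_0^tf'af\,ds .
\end{equation}

Assume \eqref{eq:dom}, and let $\lambda$ be a multiplier for $P$. Let $\Lambda$ maximize $\cJ_\lambda$ among constant weights. It exists because $\cJ_\lambda(K^\Lambda)\le\ln|\Id+W_0\Lambda|-\lambda\Tr\{N\Lambda\}$. From $\Lambda D_0\Lambda=0$ and \eqref{eq:alg} we get $\lambda\Lambda N\Lambda\preceq\int K\beta K\,dt\preceq\Lambda$. Thus $\Lambda\preceq(\lambda N)^{-1}$, and
\[
2\cI\le\ln|\Id+W_0(\lambda N)^{-1}|,\qquad \lambda K_t\preceq(N+W_t/\lambda)^{-1}.
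\]
As $P\to\infty$ we have $\lambda\to0$, and hence $\lambda\cI\to0$. Since $W_t\succ0$ for $t<T$, dominated convergence also gives $\lambda\alpha\to0$.

By \eqref{eq:cs}, $\int_0^tf_0'\beta f_0\,ds\le2(1+2\cI)m_t$. Using \eqref{eq:cs} again, and then \eqref{eq:dom},
\[
\int_0^tf'af\,ds\le2\int_0^tf_0'af_0\,ds+2\alpha m_t\le\bigl(4c(1+2\cI)+2\alpha\bigr)m_t .
\]
For large $P$, \eqref{eq:D} now gives $x'D_tx\ge m_t/2$ for all $x$ and $t$. So \eqref{eq:kkt} holds.

Moreover, if $t>0$ and $Q_tf_t=0$, then $m_t=0$, and by continuity $b_t'f_t=0$. Thus $\ker Q_t\subseteq\ker b_t'$. Let $\tilde K$ be an optimizer of \eqref{eq:sdp}. It maximizes $\cJ_\lambda$, so \eqref{eq:gap} gives $b'(\tilde K-K)b=0$ almost everywhere. Then $K$ and $\tilde K$ have the same $\cI$ and the same $\cJ_\lambda$, and hence the same $\cE$. So $K$ is an optimizer, and $\Cl=\cC_1=\Cb$.

For the second assertion, suppose that $\Cl(P)=\Cb(P)$, so that a constant weight $\Lambda$ is optimal. A singular feasible weight gives $\cI\le\frac{q-1}2\ln P+O(1)$, whereas $\Cb(P)\ge\frac q2\ln P-O(1)$ by \eqref{eq:sand}. If $P$ is large, we therefore have $\Lambda\succ0$, and \eqref{eq:kkt} gives $D_0=0$. By \eqref{eq:D}, $\lambda\int_0^tf'af\,ds\le m_t$. With \eqref{eq:cs} we obtain
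\[
\int_0^tf_0'af_0\,ds\le2(\lambda^{-1}+\alpha)m_t,\qquad
m_t\le2\int_0^tf_0'\beta f_0\,ds+2\int_0^tm_s\Tr\{\beta K\}\,ds .
\]
Gronwall's inequality gives $m_t\le2e^{4\cI}\int_0^tf_0'\beta f_0\,ds$. Since $f_0$ is arbitrary, \eqref{eq:dom} holds with $c=4(\lambda^{-1}+\alpha)e^{4\cI}$.
\end{IEEEproof}

\section{Asymptotic Analysis}\label{sec:asy}
Open-loop empowerment gains little from unstable dynamics, because the plant amplifies the control and the disturbance alike \cite{TPT}. With feedback and a fixed average power, it can grow linearly in the horizon.

\begin{corollary}
Let the plant be time-invariant, with $(A,B)$ controllable, all eigenvalues of $A$ in the open right half-plane, $C=\Id$, and $GG'=cBB'$ for some $c>0$. Fix $\Sigma_\nu$ and $\rho>0$, and let $P=\rho T$. With the perfect sensor,
\[
\cC_1=T\min\Bigl\{\frac{\rho}{2c},\ \Tr\{A\}\Bigr\}+O(\ln T)\qquad(T\to\infty),
\]
while the open-loop capacity is at most $\frac n2\ln\bigl(1+\frac{\rho T}{cn}\bigr)$.
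\end{corollary}
\begin{IEEEproof}
Here $\Sigma_0\succeq cW_0$, so all open-loop gains $\omega_i$ are at most $1/c$. This gives the open-loop bound.

The matrix $e^{-AT}W_0e^{-A'T}$ has a positive definite limit. Thus $\ln|W_0|=2T\,\Tr\{A\}+O(1)$, and $W_0^{-1}$ is bounded. By \eqref{eq:wf}, $F_N(E)=T\,\Tr\{A\}+O(\ln T)$ uniformly for $1\le E\le\rho T$. Equation \eqref{eq:fix} gives $\cC_1\le\min\{\rho T/(2c),F_N(\rho T)\}$. It also shows that either $\rho T-2c\,\cC_1<1$ or $\cC_1\ge F_N(1)$, which gives the matching lower bound.
\end{IEEEproof}

Both rates are familiar for a receiver that sees the whole trajectory. The first is the capacity of the white Gaussian channel \cite{KZZ}, and the second is the instability rate of \cite{Elia}. Here the smaller of the two is the growth rate for one noisy final sample.

\section{Summary}\label{sec:sum}
We extended the control capacity of partially observable linear Gaussian systems from open-loop controls to all causal feedback policies. The convex program \eqref{eq:sdp} equals the capacity per plant in the many-plant limit, and is within a factor $8/3$ of the capacity of a single plant. Its feasible points are regulators with an increasing terminal weight. Constant weights correspond to linear feedback, and Theorem \ref{thm:exact} gives conditions under which they are optimal.

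We do not determine $\cC_1$ exactly for every system, and we do not claim that $3/8$ is the best constant. To see the difficulty, take $n=q=C=1$, $A=0$ and the perfect sensor, with $G_t$ supported in the first half of the horizon and $B_t$ in the second. Then $\cC_1$ is the capacity of the Gaussian channel with causally known interference, the ``dirty tape'' channel, for which we know of no published closed form \cite{ESZ}. In this example $\Cb=F_N$, which is Costa's formula \cite{Costa}, while Lemma \ref{lem:lin} shows that $\Cl\to0$ as the disturbance grows. Nonlinear policies are therefore necessary for any universal factor.

\appendix[Proof of Equation \eqref{eq:dI}]
Let $\varphi_S$ be the density of $\mathcal N(0,S)$, and put
\[
p_t(x)=\E\,\varphi_{S_t}(x-\xi_t),\qquad j_t(x)=\E\bigl[b_tu_t\,\varphi_{S_t}(x-\xi_t)\bigr].
\]
We have $\partial_t\varphi_{S_t}=\frac12\Tr\{\dot S\nabla^2\varphi_{S_t}\}$. By It\^o's formula, the positive function $t\mapsto p_t(x)$ is Lipschitz, and
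\[
\partial_tp=\nabla\cdot Y,\qquad Y=\tfrac12(a+\dot S)\nabla p-j .
\]
Since $u$ is bounded, all moments of $\xi_t$ are bounded uniformly in $t$. Below, $c_0$ is a constant independent of $t$. The density $p_t$ is bounded above, and Jensen's inequality gives $\ln p_t(x)\ge-c_0(1+\|x\|^2)$. The functions $(1+\|x\|^2)(\|Y\|+\|\nabla Y\|)$ have uniformly bounded integrals. So do the functions
\[
\|Y\|\,\|\nabla\ln p\|\le c_0\,p\,(1+\|\nabla\ln p\|^2),
\]
because $\E[\phi\phi']\preceq S^{-1}$. These bounds justify Fubini's theorem and integration by parts. They show that $h[X_t]$ is absolutely continuous, with
\[
\frac{d}{dt}h[X_t]=-\int(1+\ln p)\,\nabla\cdot Y\,dx=\int Y'\nabla\ln p\,dx
=\tfrac12\Tr\{(a+\dot S)\E[\phi\phi']\}-\E[u'b'\phi].
\]
The message is independent of the noises. The same calculation therefore applies for each fixed value of $M$, with the same constants. Averaging over $M$ gives this formula for $h[X_t\mid M]$, with $\phi_M$ in place of $\phi$. The difference of the two formulas is \eqref{eq:dI}. \hfill$\blacksquare$

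\end{document}
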